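\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rr}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Position and velocity bias estimation from one persistently\\ exciting direction with $2n+2$ observer states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The position of an object in $\rr^n$ and a constant bias on its measured velocity are to be estimated from one persistently exciting direction whose excitation constants are unknown. We construct a uniformly globally exponentially stable observer of order $2n+2$, whereas the earlier designs known to us have order quadratic in $n$. This order is shown to be minimal among observers that correct a copy of the model by a locally Lipschitz gain times the innovation, when the auxiliary states must stay bounded and the convergence must be uniform over each excitation class. The guaranteed rate of the minimal observer is very small. Order $4n-1$ gives a rate proportional to the excitation level, and order at most $14n-12$ gives any prescribed rate.
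\end{abstract}

\section{Introduction}

A camera measures the direction of a point but not its range, and the range has to be recovered from motion. When the velocity is known exactly, a filter with $n$ states and a constant gain does this for every persistently exciting direction \cite{source}. A constant velocity bias doubles the number of unknowns, but the available observers grow much more than that. Batista, Silvestre and Oliveira apply a Kalman filter to an augmented linear system \cite{batista}. Le~Bras, Hamel, Mahony and Samson \cite{source} combine two filters with an $n\times n$ matrix that is inverted on line. Their observer has order $n^2+2n$, and their main theorem states its global exponential convergence when the direction is persistently exciting and has a bounded, uniformly continuous derivative. Zhang's adaptive observer \cite{zhang} has the same order on this problem. The Riccati observers of Hamel and Samson \cite{riccati}, of order $2n^2+3n$, are uniformly globally exponentially stable under persistent excitation.

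Later work has concentrated on excitation and speed. Excitation over a single interval suffices for the range observers of \cite{pebo} and for the algebraic observers of \cite{algebraic}, and Riccati gains give prescribed rates in bearing-based formation control \cite{bouazza}. Whenever a bias is estimated, these methods also propagate a matrix. Cheaper gains are known for systems with a \emph{scalar} excitation signal. Constant gains can be chosen from the excitation constants \cite{chaillet,chitour}, or a measured signal can drive a scalar persistence filter \cite{sukumar}. A direction supplies no such signal, because its projector has the same spectrum at every instant. Excitation can only be detected by comparing directions taken at different times.

This paper determines how much memory that comparison requires. The main result is an observer of order $2n+2$ that is uniformly globally exponentially stable for every persistently exciting direction. It does not use the excitation constants, inverts no matrix, and needs no bound on the position, the velocity or the derivative of the direction. In three dimensions it has $8$ states, against $15$ in \cite{source} and $27$ in \cite{riccati}. We then prove that $2n+1$ states are not enough for an observer in the usual innovation form, under the uniformity and boundedness requirements of Definition~\ref{def:universal}. The minimal observer settles the question of order, but its guaranteed rate is far too small for applications. We therefore also give two faster designs whose order is still linear in $n$.

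Several ingredients are borrowed. Updating a gain through a scalar Riccati equation is an idea used by Praly \cite{praly}. Searching along a dense curve goes back to M\aa rtensson's universal stabilisers \cite{martensson}, and our curve is a variant of Schoenberg's \cite{schoenberg}. The lower bound passes to limits of rapidly oscillating signals, as is done in \cite{chaillet,chitour}.

There are five sections. Section~\ref{sec:problem} fixes the model and the class of observers. Section~\ref{sec:design} contains the designs and the lower bound. Section~\ref{sec:example} works out an example in which the matrix inverted in \cite{source} becomes singular, and Section~\ref{sec:conclusion} concludes. Technical proofs are collected in the appendix.

\section{Problem description}\label{sec:problem}

Let $n\ge2$. For $t\ge0$ consider
\begin{equation}\label{eq:sys}
\dot x=v+a,\qquad \dot a=0,\qquad y=\frac{x}{|x|}\in S^{n-1},
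\end{equation}
where $v$ and $y$ are measured and $x,a\in\rr^n$ are unknown. We assume throughout that $v$ is locally integrable and that $x$ never vanishes. Norms are Euclidean, and $\pi_y=I-yy^\top$. With $X=(x,a)$,
\[
A=\begin{pmatrix}0&I\\0&0\end{pmatrix},\qquad C=B^\top=\begin{pmatrix}I&0\end{pmatrix},
\]
one has $\dot X=AX+Bv$ and $\pi_yCX=0$. The estimate is written $\hat X=(\hat x,\hat a)$ and the error $\tilde X=(\tilde x,\tilde a)=X-\hat X$.

\subsection{Excitation and observer order}

\begin{definition}\label{def:pe}
Let $0<\mu<\delta$. The direction $y$ is \emph{$(\delta,\mu)$-exciting} if
\begin{equation}\label{eq:pe}
\int_t^{t+\delta}\pi_{y(\tau)}\,d\tau\ge\mu I\qquad\text{for all }t\ge0.
\end{equation}
It is \emph{persistently exciting} if this holds for some $(\delta,\mu)$.
\end{definition}

This is the condition of \cite{source,riccati}. We will use it through the function
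\[
D(u,y)=\min\{|u-y|,|u+y|\},\qquad u\in\rr^n,
\]
which is $1$-Lipschitz in $u$.

\begin{lemma}\label{lem:D}
For unit vectors $b,y$ one has $D(b,y)^2\le2|\pi_yb|^2$. If $y$ is $(\delta,\mu)$-exciting, then $\int_t^{t+\delta}D(u,y(\tau))d\tau\ge\mu$ for all $u\in\rr^n$ and $t\ge0$.
\end{lemma}
\begin{proof}
First, $D(b,y)^2=2-2|b^\top y|\le2-2(b^\top y)^2$. Next write $u=|u|b$ with $|b|=1$. Then $|u\pm y|\ge|\pi_by|=|\pi_yb|\ge b^\top\pi_yb$, and \eqref{eq:pe} applies.
\end{proof}

An \emph{innovation observer} of order $2n+m$ is a system
\begin{equation}\label{eq:class}
\begin{aligned}
\dot{\hat X}&=A\hat X+Bv-K(\zeta,y,v,\hat X)\,\pi_y\hat x,\\
\dot\zeta&=f(\zeta,y,v,\hat X),\qquad \zeta(0)=\zeta_0,
\end{aligned}
\end{equation}
where $\zeta$ belongs to an open set $\mathcal Z\subset\rr^m$, the point $\zeta_0$ is chosen by the designer, and $K,f$ are locally Lipschitz on $\mathcal Z\times S^{n-1}\times\rr^n\times\rr^{2n}$. Constant-gain observers correspond to $m=0$. Riccati observers with constant weights correspond to $m=n(2n+1)$.

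\begin{definition}\label{def:universal}
The observer \eqref{eq:class} is \emph{universal} if for each $(\delta,\mu)$ there are $c,\gamma>0$ and a compact set $\mathcal K\subset\mathcal Z$ with the following property. For every solution of \eqref{eq:sys} with $(\delta,\mu)$-exciting direction and every $\hat X(0)$, the observer state exists for all $t\ge0$, $\zeta$ stays in $\mathcal K$, and
\begin{equation}\label{eq:uges}
|\tilde X(t)|\le c\,e^{-\gamma(t-s)}|\tilde X(s)|,\qquad t\ge s\ge0.
\end{equation}
\end{definition}

The constants may depend on the excitation, but the observer may not.

\section{Observer design}\label{sec:design}

We begin with the observer
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot{\hat x}&=v+\hat a-k\,\pi_y\hat x,\\
\dot{\hat a}&=-(k/\rho)\,\pi_y\hat x,\\
\dot\rho&=1-\alpha\rho,
\end{aligned}
\end{equation}
in which $k(t),\alpha(t)\ge0$ are bounded measurable scalar signals, to be specified later. Let $\Phi$ be the transition matrix of the bias-free error equation $\dot\psi=-k\pi_y\psi$. The first lemma reduces the design to two requirements. The signal $\alpha$ must understate the contraction of $\Phi$, and it must still be large enough to keep $\rho$ bounded.

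\begin{lemma}\label{lem:reduction}
Suppose that $1\le\rho(t)\le\bar\rho$ for all $t\ge0$ and that
\begin{equation}\label{eq:contract}
\|\Phi(t,s)\|\le2\exp\Big(-8\int_s^t\alpha\Big),\qquad t\ge s\ge0.
\end{equation}
Then the error of \eqref{eq:obs} satisfies \eqref{eq:uges} with $c=24\bar\rho$ and $\gamma=1/(3\bar\rho)$.
\end{lemma}
\begin{proof}
Since $\pi_y\hat x=-\pi_y\tilde x$, we have $\dot{\tilde x}=\tilde a-k\pi_y\tilde x$ and $\dot{\tilde a}=-(k/\rho)\pi_y\tilde x$. The variables $z=\tilde x/\rho$ and $w=\tilde a-z$ therefore obey
\[
\dot z=(\alpha I-k\pi_y)z+w/\rho,\qquad \dot w=-\alpha z-w/\rho .
\]
Fix $s$ and define $Z$ by
\[
\dot Z=-7\alpha Z+2|w|/\rho,\qquad Z(s)=2|z(s)|.
\]
Variation of constants and \eqref{eq:contract} give $|z|\le Z$ for $t\ge s$. Hence $\frac{d}{dt}|w|\le\alpha Z-|w|/\rho$ almost everywhere. Set
\[
V=(2-\rho/\bar\rho)Z+6|w|.
\]
The factor $2-\rho/\bar\rho$ lies in $[1,2]$, and its derivative is at most $\alpha-1/\bar\rho$. Thus
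\begin{align*}
\dot V&\le\Big(\alpha-\frac1{\bar\rho}\Big)Z-7\alpha Z+\frac{4|w|}{\rho}+6\alpha Z-\frac{6|w|}{\rho}\\
&\le-\frac{Z+2|w|}{\bar\rho}\le-\frac{V}{3\bar\rho}.
\end{align*}
Finally, $V(s)\le10|\tilde x(s)|+6|\tilde a(s)|\le12|\tilde X(s)|$ and $|\tilde X|\le(\rho+1)|z|+|w|\le2\bar\rho V$.
\end{proof}

\subsection{An observer of order $2n+2$}

Both $k$ and $\alpha$ will be generated with one further state $\theta$. It moves a probe along a closed curve that passes near every direction, and the probe stops whenever it is close to $\pm y$. A constant direction would block it. Each completed circuit therefore certifies that the direction has changed, although no past direction is stored.

Let $\chi$ be the continuous $1$-periodic function equal to $1$ on $[0,\frac14]$, equal to $-1$ on $[\frac12,\frac34]$, and affine on the two remaining quarters. For $\eta\ge0$ define $p(\theta,\eta)\in[-1,1]^n$ by
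\[
p_i(\theta,\eta)=\sum_{j\ge1}\Big[2^{-j}-\frac{\eta^2}{9n}\Big]_+\chi\big(4^{n(j-1)+i-1}\theta\big),
\]
where $[\cdot]_+$ is the positive part. For $\eta>0$ the sum is locally finite, so $p$ is locally Lipschitz there. Put
\[
p^0(\theta)=p(\theta,0),\quad \beta=(100n)^{-n},\quad \kappa=4^{-n}\beta/512.
\]
The gains are given by
\begin{equation}\label{eq:scan}
\begin{aligned}
&\dot\theta=k=\big[D(p(\theta,\eta),y)-2\eta\big]_+,\\
&\eta=\rho^{-1/(4n+4)},\qquad \alpha=\kappa k/\sqrt\rho,
\end{aligned}
\end{equation}
with any $\theta(0)$ and any $\rho(0)\ge1$. Since $k\le\sqrt n+1<1/\kappa$, one has $\dot\rho>0$ when $\rho\le1$. Also $\dot\rho\le1$. So $(\theta,\rho)$ exists for all $t\ge0$, and $\rho\ge1$. The analysis rests on three technical lemmas.

\begin{lemma}\label{lem:curve}
The $1$-periodic map $p^0$ is onto $[-1,1]^n$, and $|p(\theta,\eta)-p^0(\theta)|\le\eta$. If $0<r\le1$ and $|\theta-\theta'|\le\beta r^{2n}$, then $|p^0(\theta)-p^0(\theta')|\le r$.
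\end{lemma}
\begin{proof}
This is done in Appendix~\ref{app:curve}.
\end{proof}

\begin{lemma}\label{lem:sound}
With the gains \eqref{eq:scan}, inequality \eqref{eq:contract} holds for every direction signal, exciting or not.
\end{lemma}
\begin{proof}
This is done in Appendix~\ref{app:sound}.
\end{proof}

\begin{lemma}\label{lem:bounded}
Let $y$ be $(\delta,\mu)$-exciting, and put $r=\mu/(6\delta)$ and $h=\min\{\beta r^{2n},\mu/3\}$. With the gains \eqref{eq:scan}, $\rho$ never exceeds
\begin{equation}\label{eq:rhobar}
\bar\rho=\delta+\max\Big\{\rho(0),\;r^{-4n-4},\;\Big(\frac{\delta}{\kappa h}\Big)^2\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
This is done in Appendix~\ref{app:bounded}.
\end{proof}

\begin{theorem}\label{th:main}
For every $n\ge2$, equations \eqref{eq:obs} and \eqref{eq:scan} define a universal innovation observer of order $2n+2$. If $y$ is $(\delta,\mu)$-exciting, then for every initial estimate
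\[
|\tilde X(t)|\le24\bar\rho\,e^{-(t-s)/(3\bar\rho)}|\tilde X(s)|,\qquad t\ge s\ge0,
\]
with $\bar\rho$ given by \eqref{eq:rhobar}. The gains $k$ and $k/\rho$ are at most $\sqrt n+1$, even in the absence of excitation.
\end{theorem}
\begin{proof}
Lemmas \ref{lem:sound} and \ref{lem:bounded} supply the hypotheses of Lemma~\ref{lem:reduction}, which gives the estimate. The equations are $1$-periodic in $\theta$. They therefore take the form \eqref{eq:class} with
\[
\zeta=\rho(\cos2\pi\theta,\sin2\pi\theta)\in\mathcal Z=\rr^2\setminus\{0\},
\]
and $\zeta$ stays in the compact annulus $1\le|\zeta|\le\bar\rho$. The gain bounds follow from $k\le\sqrt n+1$ and $\rho\ge1$.
\end{proof}

\subsection{Minimality of the order}

We will show that a single auxiliary state has a value at which it cannot tell a resting direction from a rapidly spinning one. The next lemma turns this ambiguity into a failure of convergence.

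\begin{lemma}\label{lem:switch}
Let $A_i=A-G_iC$ with $G_i\in\rr^{2n\times n}$, $i=0,1$, and suppose that $G_0y_0=0$ for some $y_0\ne0$. Then some finite product of matrices $e^{tA_0}$ and $e^{tA_1}$, with positive durations and at least one factor of the second kind, has spectral radius at least one.
\end{lemma}
\begin{proof}
Suppose not. Then $A_1$ is Hurwitz, hence invertible. By continuity every product $W$, including those with no factor $e^{tA_1}$ and the empty one, has spectral radius at most one. So $|\tr W|\le2n$. The linear span $\mathcal A$ of the products is an algebra. It is closed, so it contains $A_0$ and $A_1$, and it contains $A_1^{-1}$ by the Cayley--Hamilton theorem.

Put $U=(y_0,0)$ and $U'=(0,y_0)$. Then
\begin{equation}\label{eq:jordan}
A_0U=0,\qquad A_0U'=A_1U'=U.
\end{equation}
Let $P_0$ be the spectral projector of $A_0$ for the eigenvalue zero, and let $N=A_0P_0$. This is a real polynomial in $A_0$, so $N\in\mathcal A$. For any product $W$ and any $s>0$,
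\[
\big|\tr\big((sI-A_0)^{-1}W\big)\big|
=\Big|\int_0^\infty\! e^{-st}\tr(e^{tA_0}W)\,dt\Big|\le\frac{2n}s .
\]
The rational function on the left thus has at most a simple pole at zero. Its coefficient of $s^{-2}$ is $\tr(NW)$, which must vanish. By linearity $\tr(NW)=0$ for all $W\in\mathcal A$.

It follows that every positive power of $NA_1^{-1}$ has zero trace, so $NA_1^{-1}$ is nilpotent. But \eqref{eq:jordan} gives $P_0U'=U'$ and $NA_1^{-1}U=NU'=U$, a contradiction.
\end{proof}

\begin{theorem}\label{th:lower}
For every $n\ge2$, no innovation observer \eqref{eq:class} with $m\le1$ is universal. The least order of a universal innovation observer is therefore exactly $2n+2$.
\end{theorem}
\begin{proof}
Adding a constant state if necessary, assume that a universal observer with $m=1$ exists. Put
\begin{align*}
y_\varphi&=(\cos\varphi,\sin\varphi,0,\dots,0),\\
f_\varphi(\zeta)&=f(\zeta,y_\varphi,0,0),\\
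F_\varphi(\zeta)&=A-K(\zeta,y_\varphi,0,0)\pi_{y_\varphi}C,
\end{align*}
and let $\bar f,\bar F$ be the means of $f_\varphi,F_\varphi$ over $\varphi\in[0,2\pi]$.

\emph{Step 1: a limit system.} A \emph{schedule} is a locally finite partition of $[0,\infty)$ into bounded intervals, each labelled rest or spin. It has type $(\delta,\mu)$ if every window of length $\delta$ contains a spin interval of length at least $2\mu$. Given such a schedule and an angle $\varphi_0$, consider
\begin{equation}\label{eq:limit}
(\dot\zeta,\dot E)=
\begin{cases}
(f_{\varphi_0}(\zeta),\,F_{\varphi_0}(\zeta)E)&\text{during rest},\\
(\bar f(\zeta),\,\bar F(\zeta)E)&\text{during spin},
\end{cases}
\end{equation}
with $\zeta(0)=\zeta_0$ and any $E(0)\in\rr^{2n}$. We claim that $\zeta$ stays in $\mathcal K$ and that $E$ satisfies \eqref{eq:uges}, with the $\mathcal K,c,\gamma$ attached to $(\delta,\mu)$.

For an integer $j\ge1$, let $y^j=y_{\varphi(t)}$ equal $y_{\varphi_0}$ during rest and make $j$ uniform revolutions, starting from $y_{\varphi_0}$, on each spin interval. This signal is locally Lipschitz. It is $(\delta,\mu)$-exciting because the mean of $\pi_{y_\varphi}$ is at least $I/2$. Apply the observer to
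\[
x=\epsilon y^j,\quad a=0,\quad v=\epsilon\dot y^j,\quad \tilde X(0)=\epsilon E(0),
\]
with $\epsilon>0$. The pair $(\zeta,\tilde X/\epsilon)$ obeys the claimed bounds, so it stays in a compact set independent of $\epsilon$ and $j$.

As $\epsilon\to0$, both $v$ and $\hat X$ tend to zero uniformly on bounded intervals. By the Arzel\`a--Ascoli theorem, the pair converges along a subsequence to the solution of $(\dot\zeta,\dot E)=(f_{\varphi(t)}(\zeta),F_{\varphi(t)}(\zeta)E)$. These solutions are bounded and Lipschitz uniformly in $j$, so a subsequence converges locally uniformly as $j\to\infty$. On a given spin interval they vary by $O(1/j)$ during one revolution. Averaging the integral equations over each revolution then shows that the limit solves \eqref{eq:limit}. The bounds survive both limits, which proves the claim.

\emph{Step 2: a common equilibrium.} Take a schedule made of unit spin intervals only. By Step 1, the solution of the scalar equation $\dot\zeta=\bar f(\zeta)$ from $\zeta_0$ stays in a compact subset of $\mathcal Z$. It is monotone, so it converges to some $\zeta_*\in\mathcal Z$ with $\bar f(\zeta_*)=0$. The continuous real function $\varphi\mapsto f_\varphi(\zeta_*)$ has zero mean, so it vanishes at some $\varphi_0$. Use this angle from now on. Then $\zeta_*$ is an equilibrium in both modes of \eqref{eq:limit}. Moreover $A_0=F_{\varphi_0}(\zeta_*)$ and $A_1=\bar F(\zeta_*)$ satisfy the hypotheses of Lemma~\ref{lem:switch} with $y_0=y_{\varphi_0}$.

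\emph{Step 3: contradiction.} Let $W$ be the product given by that lemma. Let $T$ be its total duration and $\tau$ the duration of one of its factors $e^{\tau A_1}$. Form the schedule that begins with $j$ spin intervals of length $\tau$ and then repeats the pattern of $W$ forever. It has type $(2T,\tau/2)$ for every $j$, and $\zeta(j\tau)\to\zeta_*$ as $j\to\infty$. For fixed $i$, continuous dependence shows that the transition matrix of $E$ from $j\tau$ to $j\tau+iT$ tends to $W^i$. Step 1 now yields $\|W^i\|\le ce^{-\gamma iT}$ for all $i$. This is impossible, since $W$ has spectral radius at least one.
\end{proof}

\subsection{Faster observers of linear order}

For fixed $\delta$ and small $\mu$, the rate in Theorem~\ref{th:main} is of order $\mu^{4n+4}$, with a very small constant. More memory improves it. Let $g:S^{n-1}\to\rr^{2n-2}$ and $0<\ell\le1$ satisfy
\begin{equation}\label{eq:g}
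\ell|\pi_yb|\le|g(y)-g(b)|\le|\pi_yb|,\qquad y,b\in S^{n-1}.
\end{equation}
Such a pair exists. By Whitney's theorem \cite{whitney}, a compact smooth manifold of dimension $n-1$ embeds smoothly in $\rr^{2n-2}$. An embedding of the real projective space is bi-Lipschitz, and $|\pi_yb|$ is the sine of the distance in that space, so it suffices to rescale.

For $n=3$ one can take $\ell=\frac12$ and
\[
g(y)=\big(\tfrac12(y_1^2-y_2^2),\,y_1y_2,\,y_1y_3,\,y_2y_3\big).
\]
Indeed, $H=yy^\top-bb^\top$ has eigenvalues $0,\pm|\pi_yb|$, and expanding $\tr H^2$ gives $|g(y)-g(b)|^2=|\pi_yb|^2-\frac34H_{33}^2$. For $n=2$ the first two components give $\ell=1$.

We now replace \eqref{eq:scan} by
\begin{equation}\label{eq:filter}
k=1,\qquad \dot\xi=g(y)-\xi,\qquad \alpha=|g(y)-\xi|^2/48,
\end{equation}
with $\xi(0)\in g(S^{n-1})$ and $\rho(0)=1$. A similar high-pass filter, applied to $y$ itself, provides the regressor in \cite{pebo}.

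\begin{theorem}\label{th:linear}
Equations \eqref{eq:obs} and \eqref{eq:filter} define a universal innovation observer of order $4n-1$. If $y$ is $(\delta,\mu)$-exciting, then \eqref{eq:uges} holds with
\[
\gamma=\frac{\ell^2\gamma_0}{579},\quad c=\frac8\gamma,\quad\text{where }\gamma_0=\frac{\mu}{\delta(1+\delta)^2}.
\]
\end{theorem}
\begin{proof}
This is done in Appendix~\ref{app:linear}.
\end{proof}

The number $\gamma_0$ is the rate stated in \cite{source} for the unit-gain filter \emph{without} bias. Estimating the bias thus costs a factor independent of the excitation.

For a prescribed rate we use the classical information filter with forgetting \cite{besancon}, with an output weight chosen to reduce its order. Associate with $b\in\rr^n$ the polynomial $P_b(\sigma)=\sum_ib_i\sigma^{i-1}$, and define the symmetric matrix $Q(y)$ by
\[
b^\top Q(y)b=\int_{-1}^1\big(P_yP_b'-P_y'P_b\big)^2d\sigma.
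\]
For $\lambda>0$ let
\begin{equation}\label{eq:info}
\begin{aligned}
\dot S&=-2\lambda S-A^\top S-SA+C^\top Q(y)C,\\
\dot q&=-(2\lambda I+A^\top)q+SBv,\qquad \hat X=S^{-1}q.
\end{aligned}
\end{equation}
Let $Q_0=Q(e_1)+Q(e_2)$, where $e_1,e_2$ are the first two basis vectors. The zero initialisation in part (ii) below is the one used in \cite{algebraic}.

\begin{theorem}\label{th:rate}
In both of the following cases, \eqref{eq:info} can be realised with at most $14n-12$ states.

(i) Let $S(0)=\operatorname{diag}(Q_0,Q_0)$, let $q(0)$ be arbitrary, and let $y$ be $(\delta,\mu)$-exciting. Then \eqref{eq:uges} holds with $\gamma=\lambda$ and with $c$ depending only on $n,\lambda,\delta,\mu$.

(ii) Let $S(0)=0$, $q(0)=0$ and $t>0$. If no nonzero affine function of time is collinear with $y$ throughout $[0,t]$, then $S(t)$ is invertible and $\hat X(t)=X(t)$.
\end{theorem}
\begin{proof}
This is done in Appendix~\ref{app:rate}.
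\end{proof}

This bound on the order improves on the choice $Q=\pi_y$ only for $n\ge6$. It shows that neither a prescribed rate nor exact reconstruction requires quadratic order.

\section{Example}\label{sec:example}

Take $n=2$ and $x(t)=y(t)=(\cos t,\sin t)$. This direction is $(2\pi,\pi)$-exciting, so Theorems \ref{th:main} and \ref{th:linear} give convergent observers with $6$ and $7$ states.

The observer of \cite{source} has $8$ states. It inverts the solution of $\dot M=I-k\pi_yM$, which is asserted there to stay invertible for every constant $k>0$ and every symmetric $M(0)>0$. That assertion needs a further restriction. Let $k=2$, let $R(t)$ be the rotation by the angle $t$, and put
\[
F=\begin{pmatrix}0&1\\-1&-2\end{pmatrix},\qquad M_*=\begin{pmatrix}1&-1\\0&1\end{pmatrix}.
\]
Differentiation shows that
\[
M(t)=R(t)\big[M_*R(t)^\top+e^{tF}(M(0)-M_*)\big],
\]
where $e^{tF}=e^{-t}(I+t(F+I))$. For $M(0)=I+2e^\pi bb^\top$ with $b=(1,-1)$, one finds
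\[
M(\pi)=\begin{pmatrix}-1&1-(1+\pi)e^{-\pi}\\2&-1+\pi e^{-\pi}\end{pmatrix}.
\]
Its determinant is $(2+\pi)e^{-\pi}-1<0$, so $M$ is singular at some time in $(0,\pi)$. None of our proofs relies on the results of \cite{source}.

\section{Concluding remarks}\label{sec:conclusion}

In every dimension, two auxiliary states are necessary and sufficient for an innovation observer to be universal in the sense of Definition~\ref{def:universal}. The lower bound concerns that class only. It does not cover hybrid observers, unbounded auxiliary states, or convergence that is not uniform over an excitation class. No attempt was made to optimise the constants. We do not know the least order compatible with an arbitrary prescribed rate, or whether $2n+2$ states can give a rate proportional to $\mu$.

\appendix

\subsection{Proof of Lemma \ref{lem:curve}}\label{app:curve}

Let $b\in[-1,1]^n$ and write $b_i=\sum_j\epsilon_{ij}2^{-j}$ with $\epsilon_{ij}=\pm1$. Put $\theta=\sum_{l\ge1}d_l4^{-l}$, where $d_{n(j-1)+i}=1-\epsilon_{ij}\in\{0,2\}$. The fractional part of $4^{l-1}\theta$ lies in $[d_l/4,(d_l+1)/4]$. Hence $\chi(4^{l-1}\theta)=1-d_l$ and $p^0(\theta)=b$.

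Each coordinate of $p(\theta,\eta)-p^0(\theta)$ is bounded in modulus by
\[
\sum_{j\ge1}\min\Big\{2^{-j},\frac{\eta^2}{9n}\Big\}\le\frac{\eta}{3\sqrt n}\sum_{j\ge1}2^{-j/2}\le\frac\eta{\sqrt n}.
\]

Finally, let $J$ be the least integer with $5\sqrt n\,2^{-J}\le r$. Then $2^{-J}>r/(10\sqrt n)$, so $|\theta-\theta'|\le\beta r^{2n}<4^{-nJ}$. Since $\chi$ is $8$-Lipschitz and $n\ge2$,
\begin{align*}
|p_i^0(\theta)-p_i^0(\theta')|&\le\sum_{j\le J}2^{1-j}4^{-n(J-j)}+2^{1-J}\\
&\le2^{1-J}\big(\tfrac87+1\big)\le5\cdot2^{-J}\le r/\sqrt n .
\end{align*}

\subsection{Proof of Lemma \ref{lem:sound}}\label{app:sound}

Divide $[s,t]$ into consecutive closed intervals $I_1,\dots,I_{J+1}$, with $J\ge0$, such that $\int_{I_j}k=1$ for $j\le J$ and $\int_{I_{J+1}}k<1$. Put $\rho_j=\max_{I_j}\rho$ and $\eta_j=\rho_j^{-1/(4n+4)}\le1$.

Fix $j\le J$. Let $\psi$ solve $\dot\psi=-k\pi_y\psi$ on $I_j$ from a unit vector $b$, and put $\mathcal E=\int_{I_j}k|\pi_y\psi|^2$. At the end of $I_j$ one has $|\psi|^2=1-2\mathcal E\le e^{-2\mathcal E}$. The Cauchy--Schwarz inequality gives $|\psi-b|\le\sqrt{\mathcal E}$ on $I_j$, and therefore
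\[
\int_{I_j}k|\pi_yb|^2\le4\mathcal E.
\]

By Lemma~\ref{lem:curve} there is an interval $\Theta$ of length $\beta(\eta_j/2)^{2n}$ on which $|p^0-b|\le\eta_j/2$. Consider a time in $I_j$ at which $k>0$ and $\theta\in\Theta+\mathbb Z$. Then $D(p(\theta,\eta),y)>2\eta$, so $D(p^0(\theta),y)>\eta\ge\eta_j$, and so $D(b,y)\ge\eta_j/2$. Lemma~\ref{lem:D} gives $|\pi_yb|^2\ge\eta_j^2/8$.

On $I_j$ the variable $\theta$ advances by exactly one period, and $\dot\theta=k$. The integral of $k$ over the times just considered is therefore the length of $\Theta$. Consequently
\[
\mathcal E\ge\frac{\eta_j^2}{32}\,\beta\Big(\frac{\eta_j}2\Big)^{2n}=\frac{16\kappa}{\sqrt{\rho_j}} .
\]
Since $\Phi$ does not increase norms on $I_{J+1}$,
\begin{equation}\label{eq:turns}
\|\Phi(t,s)\|\le\exp\Big(-16\kappa\sum_{j\le J}\rho_j^{-1/2}\Big).
\end{equation}

Next, $\frac d{dt}\sqrt\rho\ge-\kappa k/2$. At every time in $I_{j+1}$ this gives $\sqrt{\rho_j}\le\sqrt\rho+\kappa\le2\sqrt\rho$. Thus $\int_{I_{j+1}}\alpha\le2\kappa\rho_j^{-1/2}$, while $\int_{I_1}\alpha\le\kappa$. Summing,
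\[
8\int_s^t\alpha\le8\kappa+16\kappa\sum_{j\le J}\rho_j^{-1/2}.
\]
Together with \eqref{eq:turns} and $e^{8\kappa}\le2$, this proves \eqref{eq:contract}.

\subsection{Proof of Lemma \ref{lem:bounded}}\label{app:bounded}

Put $\rho_*=\bar\rho-\delta$, and suppose that $\rho\ge\rho_*$ on a window $[t,t+\delta]$. Then $\eta\le r$ on that window. We claim that $\int_t^{t+\delta}k\ge h$. If not, Lemma~\ref{lem:curve} shows that $p^0(\theta)$ stays within $r$ of $u=p^0(\theta(t))$, so that $k\ge D(u,y)-4r$. Lemma~\ref{lem:D} then gives $\int_t^{t+\delta}k\ge\mu-4r\delta=\mu/3\ge h$, a contradiction. As $\dot\rho=1-\kappa k\sqrt\rho$, the claim implies
\begin{equation}\label{eq:window}
\rho(t+\delta)\le\rho(t)+\delta-\kappa h\sqrt{\rho_*}\le\rho(t).
\end{equation}

Now suppose that $\rho(t_1)>\rho_*$. Since $\rho(0)\le\rho_*$, there is a last time $t_0<t_1$ with $\rho(t_0)=\rho_*$. If $t_1\ge t_0+\delta$, then \eqref{eq:window} gives $\rho(t_0+\delta)\le\rho_*$, contrary to the choice of $t_0$. So $t_1<t_0+\delta$, and $\dot\rho\le1$ yields $\rho(t_1)\le\bar\rho$.

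\subsection{Proof of Theorem \ref{th:linear}}\label{app:linear}

The state $\xi$ remains in the convex hull of $g(S^{n-1})$, a compact set of diameter at most one. Hence $\phi=g(y)-\xi$ satisfies $|\phi|\le1$, and $\rho\ge1$.

Let $\psi\ne0$ solve $\dot\psi=-\pi_y\psi$, and put $u=\psi/|\psi|$ and $d=|\pi_yu|$. Then $\frac d{dt}\log|\psi|=-d^2$ and $|\dot u|\le d$. Let $\Delta=g(u)-\xi$. By \eqref{eq:g}, $|\Delta-\phi|\le d$ and $|\dot\Delta+\phi|\le d$ almost everywhere. Therefore
\[
\tfrac12\tfrac d{dt}|\Delta|^2\le-|\phi|^2+2d|\phi|+d^2\le-\tfrac12|\phi|^2+3d^2.
\]
As $|\Delta|\le1$, integration gives $\int_s^t|\phi|^2\le1+6\int_s^td^2$. Thus $\|\Phi(t,s)\|\le\exp(\frac16-8\int_s^t\alpha)$, which implies \eqref{eq:contract}.

Let $\|\cdot\|_2$ be the $L^2$ norm on $[t,t+\delta]$. From $\dot\xi=\phi$ we get $\|g(y)-\xi(t)\|_2\le(1+\delta)\|\phi\|_2$. By \eqref{eq:pe} and \eqref{eq:g},
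\begin{align*}
\ell^2\delta\mu&\le\iint_{[t,t+\delta]^2}|g(y(\tau))-g(y(\tau'))|^2\,d\tau\,d\tau'\\
&\le2\delta\|g(y)-\xi(t)\|_2^2 .
\end{align*}
It follows that $\int_t^{t+\delta}\alpha\ge\nu$, where $\nu=\ell^2\gamma_0\delta/96\le1$. Solving the equation for $\rho$ gives
\[
\rho\le1+\frac{\delta}{1-e^{-\nu}}\le1+\frac{2\delta}\nu\le\frac{193}{\ell^2\gamma_0}.
\]
Lemma~\ref{lem:reduction} completes the proof.

\subsection{Proof of Theorem \ref{th:rate}}\label{app:rate}

The Wronskian of two polynomials vanishes identically exactly when they are linearly dependent. So $\ker Q(y)=\rr y$ and $Q_0>0$. By compactness, $c_1\pi_y\le Q(y)\le c_2\pi_y$ for some $c_1,c_2>0$ depending only on $n$.

The integrand that defines $Q(y)$ equals
\[
P_y^2(P_b')^2-(P_y^2)'P_bP_b'+(P_y')^2P_b^2.
\]
Thus $Q(y)$ is a linear function of the $2n-1$ coefficients of $P_y^2$ and the $2n-3$ coefficients of $(P_y')^2$. The matrices $Q(y)$ therefore span a space $\mathcal L$ of dimension at most $4n-4$. For both initialisations, $S=\left(\begin{smallmatrix}S_0&S_1\\S_1&S_2\end{smallmatrix}\right)$ with
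\begin{gather*}
\dot S_0=-2\lambda S_0+Q(y),\\
\dot S_1=-2\lambda S_1-S_0,\qquad \dot S_2=-2\lambda S_2-2S_1.
\end{gather*}
The three blocks remain in $\mathcal L$, so the order is at most $3(4n-4)+2n=14n-12$.

Since $Q(y)x=0$,
\begin{equation}\label{eq:residual}
\tfrac d{dt}(SX-q)=-(2\lambda I+A^\top)(SX-q).
\end{equation}
Moreover $S(t)=e^{-2\lambda t}e^{-A^\top t}S(0)e^{-At}+G(t)$, where the quadratic form of $G(t)$ at $(b_0,b_1)$ is
\[
\int_0^te^{-2\lambda\tau}(b_0-\tau b_1)^\top Q(y(t-\tau))(b_0-\tau b_1)\,d\tau .
\]
In case (ii) the hypothesis says that $G(t)>0$, and \eqref{eq:residual} gives $q=SX$. This proves (ii).

In case (i) the same formula bounds $S$ from above. For a lower bound put $T=1+4\delta^{3/2}/\sqrt\mu$, and let $t\ge T+\delta$. For $\sigma\in\{0,T\}$, the $L^2$ norm of $\pi_{y(t-\tau)}(b_0-\tau b_1)$ over $\tau\in[\sigma,\sigma+\delta]$ is at least
\[
\sqrt\mu\,|b_0-\sigma b_1|-\delta^{3/2}|b_1|.
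\]
Since $|b_0|+|b_0-Tb_1|\ge\frac12(|b_0|+T|b_1|)$, the two norms add up to at least $\frac12\sqrt\mu(|b_0|+|b_1|)$. So $G(t)$ is uniformly positive definite for $t\ge T+\delta$. For earlier times the term containing $S(0)$ is uniformly positive definite. Finally, \eqref{eq:residual} gives
\[
\tilde X(t)=e^{-2\lambda(t-s)}S(t)^{-1}e^{-A^\top(t-s)}S(s)\tilde X(s),
\]
and $\|e^{-A^\top(t-s)}\|\le1+t-s$. This proves (i).

\end{document}
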